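# The Price of Entropic Regularization in Wasserstein GANs for Robust Gaussian Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Wasserstein distance in a GAN is often replaced by its entropic regularization with a small parameter $\lambda$. We determine the effect of this step on Gaussian mean estimation under Huber's $\epsilon$-contamination model, for the Euclidean cost and in the population limit. Let $p$ be the dimension and $b=\min\{\lambda p,\sqrt p\}$. For $\epsilon$ below an absolute constant, $p\ge C\log^3(1/\epsilon)$ and every $\lambda>0$, we prove that the worst-case bias has exact order $\epsilon\big(b+\sqrt{\log(e+b/\epsilon)}\big)$. In high dimensions, the optimal bias $O(\epsilon)$ is therefore attained only when $\lambda=O(\epsilon/p)$, and a factor $\sqrt p$ is already lost at $\lambda=p^{-1/2}$. For each fixed $\epsilon<1/2$, we also find the leading constant as $b\to\infty$.

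## 1 Introduction

In the contamination model of Huber (1964), observations are drawn independently from

$$\mathbb Q=(1-\epsilon)\,\mathcal N(\theta,I_p)+\epsilon\,\mathbb H, \tag{1}$$

where $\mathbb H$ is unknown. The minimax error for estimating $\theta$ from $n$ observations has order $\sqrt{p/n}\vee\epsilon$ (Chen et al., 2018). With unlimited data, the best bias is thus of order $\epsilon$ in every dimension.

Gao et al. (2019) showed that certain GANs attain this rate. Wu et al. (2020) extended the result to $f$-GANs and proved that MMD-GAN with a Gaussian kernel loses a factor $\sqrt p$. For the Wasserstein GAN (W-GAN), they proved a bias of order $\epsilon$ under point contamination when $p=1$. They observed errors of order $\sqrt p\,\epsilon$ in simulations and left the case $p>1$ open. Those simulations use the entropic regularization of Cuturi (2013), on the premise that a small constant $\lambda$ hardly changes the estimator.

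We ask how small $\lambda$ has to be. Our results concern the population limit, and $b=\min\{\lambda p,\sqrt p\}$ throughout.

- For all $p\ge2$, $\lambda>0$ and $\epsilon<1/2$, the worst-case bias is at least $\epsilon b/10$. Every fixed $\lambda$ therefore produces $\sqrt p\,\epsilon$ growth.
- For small $\epsilon$ and $p\ge C\log^3(1/\epsilon)$, we give matching upper and lower bounds for every $\lambda$. There are four regimes, ranging from $\epsilon$ to $\sqrt p\,\epsilon$.
- For fixed $\epsilon<1/2$, we compute the bias up to a factor $1+O_\epsilon(b^{-1/2})$ as $b\to\infty$.
- For $b\ge C\epsilon^{-4}$, a lower bound of order $\epsilon b$ also holds for the transport cost of the regularized plan. This is the loss differentiated in Algorithm 1 of Wu et al.

Entropic transport is known to interpolate between the Wasserstein distance and an MMD (Genevay et al., 2018; Feydy et al., 2019), and Bigot et al. (2022) study its effect on estimators without contamination. Work on robustness has modified the transport problem (Nietert et al., 2023; La Vecchia and Liu, 2025) or changed the contamination model (Liu and Loh, 2021). We know of no earlier determination of the Huber bias as a function of $\lambda$ and $p$.

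Our main tool is a stability bound for entropic potentials under contamination. Other stability results appear in Delalande (2022), Nutz and Wiesel (2023) and Chiarini et al. (2024). The last of these also converts curvature of a potential into entropy estimates. We borrow two further ideas. Fathi et al. (2020) propagate convexity through the Schrödinger system for the quadratic cost. Bénilan et al. (1995) estimate truncated solutions of elliptic equations with $L^1$ data.

## 2 Preliminary

The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive absolute constants, unless a subscript indicates otherwise. We write $\mathbb P_\eta=\mathcal N(\eta,I_p)$ and $\mu\phi=\int\phi\,d\mu$. Throughout, $p\ge2$, $\lambda>0$, $0<\epsilon<1/2$, and $\mathbb H$ has a finite first moment. Put

$$b=\min\{\lambda p,\sqrt p\},\qquad \Lambda=\sqrt{\log(e+b/\epsilon)},\qquad \ell=\log(1/\epsilon),\qquad \rho=\frac{\epsilon}{1-\epsilon}.$$

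The regularized W-GAN, or *Sinkhorn GAN*, minimizes

$$L_{\mathbb Q}(\eta)=\min_\pi\ \mathbf E_\pi\|X-Y\|+\lambda\,\mathrm{KL}(\pi\,\|\,\mathbb Q\otimes\mathbb P_\eta), \tag{2}$$

where $\pi$ ranges over couplings of $X\sim\mathbb Q$ and $Y\sim\mathbb P_\eta$. The debiased Sinkhorn divergence gives the same estimator, because its correction terms do not depend on $\eta$. The function $L_{\mathbb Q}$ is 1-Lipschitz and coercive, so it has minimizers. Define the worst-case bias

$$\mathcal B=\sup\big\{\|\hat\theta-\theta\|:\ \mathbb Q\text{ as in (1)},\ \hat\theta\in\operatorname{argmin}L_{\mathbb Q}\big\}.$$

By Lemma 3(a), replacing $\mathbb Q$ with its empirical measure $\hat{\mathbb Q}_n$ changes (2) by at most $\mathcal W_1(\hat{\mathbb Q}_n,\mathbb Q)$, uniformly in $\eta$. Empirical minimizers therefore approach the set of population minimizers almost surely.

We use the following standard facts (Rüschendorf and Thomsen, 1993; Nutz, 2021). Problem (2) has a unique solution, which is the only coupling of the form

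$$\pi(dx,dy)=e^{(f(x)+g(y)-\|x-y\|)/\lambda}\,\mathbb Q(dx)\,\mathbb P_\eta(dy).$$

The potentials $f,g$ are unique up to adding opposite constants, and $L_{\mathbb Q}(\eta)=\mathbb Qf+\mathbb P_\eta g$. They extend to 1-Lipschitz functions on $\mathbb R^p$ through

$$f(x)=-\lambda\log\!\int\! e^{(g(y)-\|x-y\|)/\lambda}\,\mathbb P_\eta(dy),\qquad g(y)=-\lambda\log\!\int\! e^{(f(x)-\|x-y\|)/\lambda}\,\mathbb Q(dx). \tag{3}$$

## 3 Sinkhorn GAN

The first lower bound needs no further assumptions.

**Theorem 1.** *Let $\mathbb H=\delta_{\theta+Re_1}$. As $R\to\infty$, every minimizer of (2) satisfies $\|\hat\theta-\theta\|\ge(1-o(1))\,\epsilon b/10$. In particular, $\mathcal B\ge\epsilon b/10$.*

The entropy term makes a typical point travel a distance of order $b$, even when the two distributions coincide. The Euclidean norm has curvature $1/b$ at that distance. The inliers thus resist a displacement $t$ with a force of order $t/b$, while distant outliers pull with force $\epsilon$.

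This is not the only source of bias. Our main result accounts for all of it.

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ such that, if $\epsilon\le c_0$ and $p\ge C_0\log^3(1/\epsilon)$, then for every $\lambda>0$,*

$$\mathcal B\asymp\epsilon\Big(b+\sqrt{\log(e+b/\epsilon)}\Big).$$

Table 1: The four regimes of Theorem 2.

| Regularization | Order of the bias |
|---|---|
| $\lambda\le\epsilon/p$ | $\epsilon$ |
| $\epsilon/p\le\lambda\le\sqrt\ell/p$ | $\epsilon\sqrt{\log(e+\lambda p/\epsilon)}$ |
| $\sqrt\ell/p\le\lambda\le1/\sqrt p$ | $\epsilon\lambda p$ |
| $\lambda\ge1/\sqrt p$ | $\epsilon\sqrt p$ |

**Corollary 1.** *Along any sequence satisfying the assumptions of Theorem 2 with $p\to\infty$, we have $\mathcal B=O(\epsilon)$ if and only if $\lambda=O(\epsilon/p)$.*

The logarithmic term comes from nearby outliers. Against a Gaussian contamination at distance $\sqrt{\log(b/\epsilon)}$, the regularized cost acts like a quadratic cost, and the estimator is biased as much as the mean is.

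The last row of Table 1 is a plateau. Errors that change little with $\lambda$ are therefore not, by themselves, evidence that the regularization is negligible.

The upper bound rests on the following estimate, which has no factor exponential in $1/\lambda$.

**Theorem 3.** *Under the assumptions of Theorem 2, let $\eta\in\mathbb R^p$, and let $f$ and $f_0$ be the first potentials for $(\mathbb Q,\mathbb P_\eta)$ and $(\mathbb P_\theta,\mathbb P_\eta)$. Then*

$$\|\mathbb P_\theta(\nabla f-\nabla f_0)\|\lesssim\epsilon\,(1+\Lambda/b).$$

## 4 Extensions

### 4.1 The Leading Constant

For $a\in[0,1)$, let $r(a)$ be the unique root in $(0,1)$ of

$$(1-a^2)(1-r)(1+r)^2=2\lambda^2p\,r^2,\qquad\text{and put}\qquad t(a)=a\sqrt{\frac{2p\,(1-r(a))}{1-a^2}}. \tag{4}$$

**Theorem 4.** *For all $p\ge2$, $\lambda>0$ and $\epsilon<1/2$,*

$$|\mathcal B-t(\rho)|\le C_\epsilon(1+\sqrt b),\qquad t(\rho)\ge\tfrac23\rho b.$$

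*In particular, for fixed $\epsilon$ and $b\to\infty$,*

$$\mathcal B\sim\frac{\epsilon(1-\epsilon)}{1-2\epsilon}\,\lambda p\quad\text{if }\lambda\sqrt p\to0,\qquad\quad \mathcal B\sim\epsilon\sqrt{\frac{2p}{1-2\epsilon}}\quad\text{if }\lambda\sqrt p\to\infty.$$

### 4.2 The Transport-Cost Loss

Algorithm 1 of Wu et al. computes the regularized plan and then differentiates only its transport cost. The population version of this loss is $V_{\mathbb Q}(\eta)=\mathbf E_\pi\|X-Y\|$, where $\pi$ solves (2).

**Theorem 5.** *Suppose $b\ge C\epsilon^{-4}$ for a sufficiently large absolute constant $C$. If $\mathbb H=\delta_{\theta+Re_1}$ with $R$ large enough, then no point within distance $\epsilon b/4$ of $\theta$ minimizes $V_{\mathbb Q}$.*

## 5 Concluding Remarks

Entropic regularization alone is enough to produce the $\sqrt p\,\epsilon$ error reported for W-GAN, and the loss disappears in the population limit when $\lambda\lesssim\epsilon/p$. Two questions are not settled here.

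**Finite Batches.** Small batches distort transport losses in high dimensions (Stanczuk et al., 2021). We have not studied how that effect combines with regularization.

**Very Small Contamination.** Theorem 1 holds for all $\epsilon<1/2$, but we do not determine the order of $\mathcal B$ when $\log^3(1/\epsilon)$ is much larger than $p$.

## References

F. Barthe and C. Roberto. Sobolev inequalities for probability measures on the real line. *Studia Math.*, 2003.

P. Bénilan, L. Boccardo, T. Gallouët, R. Gariepy, M. Pierre, and J. L. Vázquez. An $L^1$-theory of existence and uniqueness of solutions of nonlinear elliptic equations. *Ann. Scuola Norm. Sup. Pisa*, 1995.

J. Bigot, P. Freulon, B. P. Hejblum, and A. Leclaire. On the potential benefits of entropic regularization for smoothing Wasserstein estimators. arXiv:2210.06934, 2022.

M. Chen, C. Gao, and Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.*, 2018.

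A. Chiarini, G. Conforti, G. Greco, and L. Tamanini. A semiconcavity approach to stability of entropic plans and exponential convergence of Sinkhorn's algorithm. Preprint, 2024.

M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. *NeurIPS*, 2013.

A. Delalande. Nearly tight convergence bounds for semi-discrete entropic optimal transport. *AISTATS*, 2022.

M. Fathi, N. Gozlan, and M. Prod'homme. A proof of the Caffarelli contraction theorem via entropic regularization. *Calc. Var. PDE*, 2020.

J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé, and G. Peyré. Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*, 2019.

C. Gao, J. Liu, Y. Yao, and W. Zhu. Robust estimation via generative adversarial networks. *ICLR*, 2019.

A. Genevay, G. Peyré, and M. Cuturi. Learning generative models with Sinkhorn divergences. *AISTATS*, 2018.

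P. J. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.*, 1964.

B. Klartag. A central limit theorem for convex sets. *Invent. Math.*, 2007.

D. La Vecchia and H. Liu. E-ROBOT: a dimension-free method for robust statistics and machine learning via Schrödinger bridge. arXiv:2509.11532, 2025.

Z. Liu and P.-L. Loh. Robust W-GAN-based estimation under Wasserstein contamination. arXiv:2101.07969, 2021.

S. Nietert, R. Cummings, and Z. Goldfeld. Robust estimation under the Wasserstein distance. arXiv:2302.01237, 2023.

M. Nutz. *Introduction to Entropic Optimal Transport*. Lecture notes, 2021.

M. Nutz and J. Wiesel. Stability of Schrödinger potentials and convergence of Sinkhorn's algorithm. *Ann. Probab.*, 2023.

L. Rüschendorf and W. Thomsen. Note on the Schrödinger equation and $I$-projections. *Statist. Probab. Lett.*, 1993.

J. Stanczuk, C. Etmann, L. M. Kreusser, and C.-B. Schönlieb. Wasserstein GANs work because they fail (to approximate the Wasserstein distance). arXiv:2103.01678, 2021.

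K. Wu, G. W. Ding, R. Huang, and Y. Yu. On minimax optimality of GANs for robust mean estimation. *AISTATS*, 2020.

## A Technical Lemmas

By translation, take $\theta=0$. Let $\gamma=\mathbb P_0$, $Z\sim\gamma$ and $S=L_\gamma$. For the optimal plan $\pi$, let $\pi_x$ be the law of $Y$ given $X=x$, and put

$$D=Y-X,\qquad \omega=D/\|D\|,\qquad \Gamma_{\mathbb Q}(\eta)=\mathbf E_\pi\,\omega.$$

Differentiating (3) gives $\nabla f(x)=-\mathbf E[\omega\mid X=x]$ for every $x$, and $\nabla g(y)=\mathbf E[\omega\mid Y=y]$ for almost every $y$.

The *clean plan* $\pi^0$ solves (2) for $(\gamma,\mathbb P_\eta)$, and its potentials are $f_0,g_0$. When $\eta=0$ we call them $\pi^*,f_*,g_*$.

We use Gibbs' inequality $\nu\phi\le\mathrm{KL}(\nu\|\mu)+\log\mu e^\phi$, the identity $p/b=\max\{1/\lambda,\sqrt p\}$, and

$$\|D+k\|\le\|D\|+\langle k,\omega\rangle+\frac{\|k\|^2}{2\|D\|}. \tag{5}$$

**Lemma 1.** *Let $Y$ have density proportional to $\exp(-\|y-m\|^2/2+\psi(y))$, where $\psi$ is $2/\lambda$-Lipschitz. For every $x$,*

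$$\mathbf E\|Y-x\|^{-1}\le10/b,\qquad \Pr(\|Y-x\|\le b/20)\le e^{-p/3}.$$

*Proof.* Integration by parts gives $\mathbf E\|Y-m\|^2=p+\mathbf E\langle Y-m,\nabla\psi\rangle$, so $\mathbf E\|Y-m\|\le\sqrt p+2/\lambda$. The unit field $(y-x)/\|y-x\|$ has divergence $(p-1)/\|y-x\|$. A second integration by parts gives

$$(p-1)\,\mathbf E\|Y-x\|^{-1}\le\mathbf E\|Y-m-\nabla\psi\|\le\sqrt p+4/\lambda\le5p/b.$$

For the second claim, the density of $Y-x$ is proportional to $\exp(-\|z\|^2/2+\langle z,m-x\rangle+\psi(x+z))$. By symmetry and scaling, the integral of $e^{\langle z,m-x\rangle}$ over $\{\|z\|\le2r\}$ is at least $2^p$ times its integral over $\{\|z\|\le r\}$. Hence $\Pr(\|Y-x\|\le r)\le2^{-p}e^{6r/\lambda+2r^2}$. Take $r=b/20$. □

**Lemma 2.** *For all $\eta,k$,*

$$L_{\mathbb Q}(\eta+k)\le L_{\mathbb Q}(\eta)+\langle k,\Gamma_{\mathbb Q}(\eta)\rangle+5\|k\|^2/b.$$

*Every minimizer $\hat\theta$ satisfies $\Gamma_{\mathbb Q}(\hat\theta)=0$ and $\|\hat\theta\|\ge b\,\|\Gamma_{\mathbb Q}(0)\|/10$.*

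*Proof.* Translating $Y$ by $k$ preserves the entropy term. Apply (5), and then Lemma 1 to each $\pi_x$. This proves the inequality, which forces $\Gamma_{\mathbb Q}(\hat\theta)=0$. Using it at $\eta=0$ and at $\eta=\hat\theta$ gives

$$b\,\|\Gamma_{\mathbb Q}(0)\|^2/20\le L_{\mathbb Q}(0)-L_{\mathbb Q}(\hat\theta)\le5\|\hat\theta\|^2/b.\qquad\square$$

Let $N$ have density proportional to $e^{-\|z\|/\lambda}$, and define $T\phi(x)=-\lambda\log\mathbf E\,e^{-\phi(x+N)/\lambda}$. The operator $T$ is monotone and commutes with translations. When finite, $T\phi$ is 1-Lipschitz.

**Lemma 3.** *(a) There is a constant $C_{\lambda,p}$ such that every continuous $\phi$ of at most quadratic growth with $T\phi$ finite satisfies*

$$L_{\mathbb Q}(\eta)\ge C_{\lambda,p}+\mathbb Q(T\phi)-\mathbb P_\eta\phi.$$

*Equality holds for $\phi=\lambda\|\cdot-\eta\|^2/2-g$, and then $T\phi-f$ is constant.*

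*(b) For every $\eta$, $\ 0\le(1-\epsilon)S(\eta)+\epsilon L_{\mathbb H}(\eta)-L_{\mathbb Q}(\eta)\le2\epsilon\sqrt{2\ell}$.*

*Proof.* (a) The differential entropy of $\mathbb P_\eta$ does not depend on $\eta$. Thus $L_{\mathbb Q}(\eta)=C_{\lambda,p}+\lambda\int\mathrm{KL}(\pi_x\,\|\,\mathrm{Law}(x+N))\,\mathbb Q(dx)$. Apply Gibbs' inequality for each $x$, and note its equality case.

(b) For the left inequality, mix the two optimal plans and use joint convexity of KL. For the right one, set

$$A=\int\pi_x\,\gamma(dx),\qquad B=\int\pi_x\,\mathbb H(dx),\qquad\text{so that}\quad(1-\epsilon)A+\epsilon B=\mathbb P_\eta. \tag{6}$$

Gibbs' inequality gives $\mathbf E_{\pi_x}\|D\|+\lambda\mathrm{KL}(\pi_x\|\mathbb P_\eta)\ge f_0(x)+\pi_xg_0$. The same holds with the potentials $f_{\mathbb H},g_{\mathbb H}$ of $(\mathbb H,\mathbb P_\eta)$. Integrate these against $(1-\epsilon)\gamma$ and $\epsilon\mathbb H$ respectively, and add:

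$$L_{\mathbb Q}\ge(1-\epsilon)S+\epsilon L_{\mathbb H}+\epsilon\,(B-\mathbb P_\eta)(g_{\mathbb H}-g_0).$$

Here $g_{\mathbb H}-g_0$ is 2-Lipschitz. By the Gaussian transport inequality, $\mathcal W_1(B,\mathbb P_\eta)\le\sqrt{2\,\mathrm{KL}(B\|\mathbb P_\eta)}\le\sqrt{2\ell}$. □

**Lemma 4.** *(a) The functions $f_0$, $g_0$, $\lambda\|\cdot\|^2/2-f_0$ and $\lambda\|\cdot\|^2/2-g_0$ are convex. In particular, $\pi^0$ has a log-concave density.*

*(b) Let $\eta=0$ and $\mathbb H=\delta_{Re_1}$ with $R>0$. Write $\bar x$ for $x$ with its first coordinate negated. Then $f(x)\ge f(\bar x)$ whenever $x_1\ge0$.*

*Proof.* The 1-Lipschitz functions vanishing at $0$ form a compact convex set under locally uniform convergence. Given such a function $f$, define $g$ by the second equation of (3), and then $f'$ by the first. In both cases $\mathbb Q$ has all exponential moments, so the map $f\mapsto f'-f'(0)$ is continuous.

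At a fixed point, $f'-f$ is constant. The constant is zero, because $(f,g)$ and $(f',g)$ both define measures of mass one. By the Schauder–Tychonoff theorem and uniqueness, every nonempty closed convex invariant set contains the normalized potential. It remains to check invariance.

(a) If $f$ is convex, then

$$e^{\|y\|^2/2-g(y)/\lambda}\ \propto\int e^{f(y-z)/\lambda+\langle y,z\rangle}\,e^{-\|z\|/\lambda-\|z\|^2/2}\,dz$$

is log-convex by Hölder's inequality. So $\lambda\|y\|^2/2-g$ is convex. The Lebesgue integrand defining $f'$ is then jointly log-concave, and $f'$ is convex by Prékopa's theorem. This proves two of the four claims. Exchanging the marginals proves the others.

(b) Let $K(z)=e^{-\|z\|/\lambda}$. For a measure $\alpha$ with reflection $\bar\alpha$,

$$K*\alpha(y)-K*\alpha(\bar y)=\int_{x_1>0}[K(x-y)-K(x-\bar y)]\,(\alpha-\bar\alpha)(dx).$$

The bracket is nonnegative for $y_1\ge0$. If $f$ has the stated property, taking $\alpha=e^{f/\lambda}\mathbb Q$ shows that $g(y)\le g(\bar y)$ for $y_1\ge0$. Taking $\alpha=e^{g/\lambda}\gamma$ then shows that $f'$ has the property. □

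**Lemma 5.** *Let $\tilde g$ be 1-Lipschitz, define $\tilde f$ from it by (3), and let $\tilde\pi_x(dy)=e^{(\tilde f(x)+\tilde g(y)-\|x-y\|)/\lambda}\,\mathbb P_\eta(dy)$. Then*

$$\|\nabla\tilde f(x)-\nabla f_0(x)\|^2\le\frac{20\lambda}{b}\,\mathrm{KL}(\tilde\pi_x\|\pi^0_x).$$

*Moreover, $f_0-5\|\cdot\|^2/b$ and $g_0-5\|\cdot\|^2/b$ are concave.*

*Proof.* By Gibbs' inequality, (5) and Lemma 1,

$$f_0(x+k)-f_0(x)=-\lambda\log\mathbf E_{\pi^0_x}e^{(\|D\|-\|D-k\|)/\lambda}\le\langle k,\nabla\tilde f(x)\rangle+\frac{5\|k\|^2}{b}+\lambda\,\mathrm{KL}(\tilde\pi_x\|\pi_x^0).$$

By Lemma 4(a), the left side is at least $\langle k,\nabla f_0(x)\rangle$. Optimizing over $k$ proves the first claim. The choice $\tilde g=g_0$ proves the second for $f_0$, and $g_0$ follows by symmetry. □

The next fact is standard; see Klartag (2007).

**Lemma 6.** *Let $W\in\mathbb R^d$, $d\ge2$, have a rotation-invariant log-concave density, and let $m$ be the mode of $\|W\|$. Then $\Pr(|\,\|W\|/m-1|>x)\le Ce^{-cd\min(x,x^2)}$ for $x>0$.*

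*Proof.* The density of $\|W\|/m$ is the gamma density proportional to $x^{d-1}e^{-(d-1)x}$, multiplied by a log-concave function that is maximal at $1$. Conditionally on either side of $1$, the deviation is therefore stochastically smaller than under the gamma law. The gamma law satisfies the bound and gives each side probability at least $c$. □

**Lemma 7.** *Suppose $p$ exceeds a suitable absolute constant, and let $\mathbf e$ be a unit vector.*

*(a) There is $0<\bar b\le Cb$ such that $\zeta=\langle\mathbf e,\omega-D/\bar b\rangle$ is symmetric under $\pi^*$ and satisfies $\pi^*(p|\zeta|>x)\le Ce^{-cx}$.*

*(b) The function $S$ is convex with gradient $\Gamma_\gamma$, and $\langle\mathbf e,\Gamma_\gamma(t\mathbf e)\rangle\ge c\min\{1,t/b\}$ for $t\ge0$.*

*Proof.* (a) By uniqueness, $f_*$ and $g_*$ are radial. By Lemma 4(a) and Prékopa's theorem, the density of $D$ is $e^{-\|z\|/\lambda}$ times a radial log-concave function. That function is nonincreasing in $\|z\|$, so the mode $\bar b$ of $\|D\|$ is at most $\lambda(p-1)$. Lemma 6 also gives $\bar b\le2\,\mathbf E\|D\|\le4\sqrt p$.

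The direction $\omega$ is uniform and independent of $\|D\|$, and $\zeta=\langle\mathbf e,\omega\rangle(1-\|D\|/\bar b)$. If $|\zeta|>x$ with $x\le1$, one of the two factors exceeds $\sqrt x$ in absolute value. If $x>1$, the second exceeds $x$. Lemma 6 and concentration on the sphere give the tail bound.

(b) Use Lemma 3(a) at $\eta+k$, with the translate of the function $\phi$ that is optimal at $\eta$. Since $f_0$ is convex,

$$S(\eta+k)\ge S(\eta)+\mathbf E[f_0(Z-k)-f_0(Z)]\ge S(\eta)+\langle k,\Gamma_\gamma(\eta)\rangle.$$

Together with Lemma 2, this proves the first claim.

Now let $\eta=t\mathbf e$ and $\mathcal K=\mathrm{KL}(\pi^0\|\pi^*)$. Then

$$\lambda\mathcal K=S(\eta)-S(0)-(\mathbb P_\eta-\gamma)g_*+\lambda t^2/2\le5t^2/b+\lambda t^2/2,$$

because $\Gamma_\gamma(0)=0$ and $g_*$ is convex and even. So $\mathcal K\le6pt^2/b^2$. By (a), $\log\mathbf E_{\pi^*}e^{sp\zeta}\le Cs^2$ for $|s|\le c$, and Gibbs' inequality yields $|\mathbf E_{\pi^0}\zeta|\le C(\sqrt{\mathcal K}+\mathcal K)/p$. Since $\mathbf E_{\pi^0}D=\eta$,

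$$\langle\mathbf e,\Gamma_\gamma(\eta)\rangle\ge\frac t{\bar b}-C\Big(\frac t{b\sqrt p}+\frac{t^2}{b^2}\Big).$$

This proves the bound for $t\le cb$. Convexity extends it to larger $t$. □

For the last lemma, fix $\eta$ and $\mathbb Q$, and put

$$u=f-f_0,\qquad v=g_0-g,\qquad w=\frac{u(X)-v(Y)}\lambda.$$

Both $u$ and $v$ are 2-Lipschitz. Normalize the potentials so that $0$ is a median of $v$ under $\mathbb P_\eta$.

The inlier part of $\pi$ is $\pi^1=\gamma(dx)\pi_x(dy)=e^w\pi^0$. Its marginals are $\gamma$ and $A$, and $\mathsf{TV}(A,\mathbb P_\eta)\le\epsilon$ by (6). Hence every bounded nondecreasing $\tau$ satisfies

$$\mathbf E_{\pi^0}\big[(e^w-1)\big(\tau(u(X))-\tau(v(Y))\big)\big]=(\mathbb P_\eta-A)\,\tau(v)\le\epsilon\,(\sup\tau-\inf\tau). \tag{7}$$

The integrand on the left is nonnegative.

**Lemma 8.** *For every $h>0$,*

$$M(h):=\gamma(|u|\ge h)\lesssim\epsilon+\frac{\epsilon\lambda}h+\frac{\epsilon}{bh\log(e+bh/\epsilon)}.$$

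*Proof.* **Truncation.** Let $\tilde v$ be $v$ clipped to $[0,h]$. The function $\tilde g=g_0-\tilde v$ is the pointwise median of $g$, $g_0$ and $g_0-h$, so it is 1-Lipschitz. With the notation of Lemma 5, put

$$\tilde u=\tilde f-f_0,\qquad \tilde w=\frac{\tilde u(X)-\tilde v(Y)}\lambda,\qquad \tilde A=\int\tilde\pi_x\,\gamma(dx).$$

The kernel $\tilde\pi_x$ is $\pi_x$ reweighted by $e^{(v-\tilde v)/\lambda}$. For $0<s<h$, this weight is at most one on $\{v\le s\}$ and at least one on $\{v>s\}$. Therefore $\tilde A(v>s)\ge A(v>s)\ge\mathbb P_\eta(v>s)-\epsilon$, and

$$\lambda\,\mathbf E_{\pi^0}[(e^{\tilde w}-1)\tilde w]=(\mathbb P_\eta-\tilde A)\tilde v=\int_0^h(\mathbb P_\eta-\tilde A)(v>s)\,ds\le\epsilon h.$$

The expectation on the left is the sum of the two KL divergences between $e^{\tilde w}\pi^0$ and $\pi^0$. Apply Lemma 5, and also Markov's inequality with $|e^x-1|\ge|x|/(1+|x|)$. They give

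$$\gamma\|\nabla\tilde u\|^2\le\frac{20\epsilon h}b,\qquad \pi^0\big(|\tilde u(X)-\tilde v(Y)|\ge h/4\big)\le q:=4\epsilon\Big(1+\frac{4\lambda}h\Big). \tag{8}$$

**Capacity.** Let $\phi$ be Lipschitz with values in $[0,1]$, with $\gamma(\phi=0)\ge1/4$ and $\gamma(\phi=1)=m'>0$. Then

$$m'\log(e/m')\le10\,\gamma\|\nabla\phi\|^2. \tag{9}$$

This is a standard measure–capacity inequality (cf. Barthe and Roberto, 2003), and we recall its proof. Poincaré's inequality gives $m'\le\gamma\phi^2\le4\operatorname{Var}\phi\le4\gamma\|\nabla\phi\|^2$. Gibbs' inequality for the function $\log(1/m')\mathbf 1_{\phi=1}$ gives $m'\log(1/m')\le\operatorname{Ent}(\phi^2)+(\log2)\,\gamma\phi^2$. Finally, $\operatorname{Ent}(\phi^2)\le2\gamma\|\nabla\phi\|^2$ by the Gaussian logarithmic Sobolev inequality.

**Tails of $v$.** Let $m=\mathbb P_\eta(v\ge h)\le1/2$. If $m\ge2q$, then (8) gives $\gamma(\tilde u\le h/4)\ge1/4$ and $\gamma(\tilde u\ge3h/4)\ge m/2$. Apply (9) to $2\tilde u/h-1/2$ clipped to $[0,1]$. This yields $m\log(e/m)\lesssim\epsilon/(bh)$. So, whether or not $m\ge2q$, the quantity $m$ obeys the bound in the lemma. Clipping to $[-h,0]$ bounds $\mathbb P_\eta(v\le-h)$ in the same way.

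**Tails of $u$.** Apply (7) with $\tau=\mathbf 1_{(h,\infty)}$ and with $\tau=\mathbf 1_{[-h,\infty)}$. Each of the events $\{u\ge2h,\ v\le h\}$ and $\{u\le-2h,\ v\ge-h\}$ has $\pi^0$-probability at most $\epsilon(1+\lambda/h)$. Hence $M(2h)\le\mathbb P_\eta(|v|\ge h)+2\epsilon(1+\lambda/h)$. □

## B Sinkhorn GAN

**Proof of Theorem 1.** Take $\eta=0$. Gaussian integration by parts and Lemma 4(b) give

$$-\langle e_1,\Gamma_{\mathbb Q}(0)\rangle=(1-\epsilon)\,\mathbf E[Z_1f(Z)]+\epsilon\,\partial_1f(Re_1)\ge\epsilon\,\partial_1f(Re_1).$$

The laws $\pi_{Re_1}\le\gamma/\epsilon$ are tight, so $\partial_1f(Re_1)=-\mathbf E[\omega_1\mid X=Re_1]\to1$. Apply Lemma 2. □

**Proof of Theorem 3.** We must bound $\|\gamma\nabla u\|$.

*Case 1: $\lambda\le80/\sqrt p$.* Let $h_1=\min\{1,1/b\}$, and let $\bar u$ be $u$ clipped to $[-h_1,h_1]$. Since $\lambda/h_1\le80$, Lemma 8 gives

$$\gamma\|\nabla(u-\bar u)\|\le2M(h_1)\lesssim\epsilon+\epsilon/b.$$

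Put $\iota(m)=m\sqrt{\log(e/m)}$ for $m\le1$ and $\iota(m)=1$ otherwise. This function is nondecreasing and subadditive. For a unit vector $\mathbf e$ and an event $E$, we have $\mathbf E[|\langle\mathbf e,Z\rangle|;E]\lesssim\iota(\gamma(E))$. Therefore

$$\|\gamma\nabla\bar u\|=\|\mathbf E[Z\bar u(Z)]\|\lesssim\int_0^{h_1}\iota(M(h))\,dh.$$

We integrate the three terms of Lemma 8 separately.

- The first contributes $O(h_1\epsilon\sqrt\ell)=O(\epsilon\Lambda/b)$. For $b\ge1$, use $\sqrt\ell\le\Lambda$. For $b<1$, use $\sqrt\ell\le\Lambda+\sqrt{\log(1/b)}$.
- The second contributes $O\big(\epsilon\lambda\log^{3/2}(e+1/(\epsilon\lambda))\big)=O(\epsilon)$, because $\lambda\lesssim\ell^{-3/2}$.
- After substituting $x=bh/\epsilon$, the third contributes at most a constant times

$$\frac\epsilon b\Big(1+\int_1^{1\vee(b/\epsilon)}\frac{dx}{x\sqrt{\log(e+x)}}\Big)\lesssim\frac{\epsilon\Lambda}b.$$

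*Case 2: $\lambda>80/\sqrt p$.* Now $b=\sqrt p$ and $\lambda b>80$. By Lemma 5, both conditional laws of $\pi^0$ are $\tfrac12$-strongly log-concave.

For such a law $\mu$, and $\mu'\propto e^\psi\mu$ with $\psi$ Lipschitz, we have the standard bound $\mathcal W_1(\mu,\mu')\le2\,\mu'\|\nabla\psi\|$. To see it, mollify the potential of $\mu$ and let $P_s$ be its Langevin semigroup. Then $\operatorname{Lip}(P_s\phi)\le e^{-s/2}\operatorname{Lip}(\phi)$ and $\mu'\phi-\mu\phi=\int_0^\infty\mu'\langle\nabla P_s\phi,\nabla\psi\rangle\,ds$.

Replace $\omega$ by the $20/b$-Lipschitz map $D/\max\{\|D\|,b/20\}$. By Lemma 1, this changes each conditional mean under $\pi^0$ or $\pi^1$ by at most $e^{-p/3}\le\epsilon$. The conditional laws of $\pi^1$ are those of $\pi^0$ tilted by $e^{-v/\lambda}$ and $e^{u/\lambda}$. Since $40/(\lambda b)\le1/2$,

$$\|\nabla u(x)\|\le\tfrac12\,\mathbf E_{\pi^1}\big[\|\nabla v(Y)\|\,\big|\,x\big]+2\epsilon,$$

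$$\|\nabla v(y)\|\le\tfrac12\,\mathbf E_{\pi^1}\big[\|\nabla u(X)\|\,\big|\,y\big]+2\epsilon+2\epsilon\frac{dB}{d\mathbb P_\eta}(y).$$

The last term accounts for the outliers in $\nabla g(y)$. Its integral against $A\le2\mathbb P_\eta$ is at most $4\epsilon$. Integrating both inequalities against $\pi^1$ gives $\gamma\|\nabla u\|\lesssim\epsilon$. □

**Proof of Theorem 2, upper bound.** Let $\hat\theta=t\mathbf e$ be a minimizer, with $t=\|\hat\theta\|$. By Lemma 2, $\mathbb Q\nabla f=0$ at $\eta=\hat\theta$, so $\|\gamma\nabla f\|\le2\epsilon$. Lemma 7(b) and Theorem 3 give

$$c\min\{1,t/b\}\le\|\gamma\nabla f_0\|\le C\epsilon(1+\Lambda/b).$$

If $b\ge C_1\epsilon$ with $C_1$ large, and $c_0$ is small, then the right side is less than $c$. Hence $t\lesssim\epsilon(b+\Lambda)$.

Now suppose $b<C_1\epsilon$. For small $c_0$ we have $b=\lambda p\le1$. Since $L_{\mathbb H}$ is 1-Lipschitz, Lemmas 3(b) and 7(b) give $c(t-b)\le\epsilon t+2\epsilon\sqrt{2\ell}$. So $t\le1$, again for small $c_0$.

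Let $\phi_1$ be the optimal function in Lemma 3(a) for $(\mathbb Q,\gamma)$, normalized by $\gamma\phi_1=0$. Put

$$\phi_2(y)=50-\langle\mathbf e,y\rangle/2,\qquad \phi=\max\{\phi_1,\phi_2\}.$$

Since $\|\nabla\phi_1(y)\|\le1+\lambda\|y\|$, the $L^2(\mathbb P_{s\mathbf e})$ norm of $\nabla\phi_1$ is at most $2$ for $0\le s\le1$. Thus $|\mathbb P_{s\mathbf e}\phi_1|\le2$, and by Poincaré's inequality the $L^2$ norm of $\phi_1+\langle\mathbf e,\cdot\rangle/2$ is at most $5$.

It follows that $\mathbb P_{s\mathbf e}(\phi_1\ge\phi_2)\le1/100$. Cauchy–Schwarz then gives $-\mathbb P_{s\mathbf e}\,\partial_{\mathbf e}\phi\ge\frac12-\frac52\cdot\frac1{10}$. Consequently,

$$\gamma\phi-\mathbb P_{\hat\theta}\phi\ge t/4,\qquad \gamma(\phi-\phi_1)\le55.$$

Next, $\|N\|/\lambda$ has the gamma law with shape $p$. Using Jensen's inequality for the second bound,

$$T\phi_2-\phi_2\ge-\lambda\log\mathbf Ee^{\|N\|/(2\lambda)}=-b\log2,\qquad T\phi_1-\phi_1\le\mathbf E\|N\|+\tfrac\lambda2\mathbf E\|N\|^2\le2b.$$

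Monotonicity of $T$ now gives $(T\phi-\phi)-(T\phi_1-\phi_1)\ge-3b$ everywhere, and $T\phi\ge T\phi_1$. By Lemma 3(a),

$$0\ge L_{\mathbb Q}(\hat\theta)-L_{\mathbb Q}(0)\ge(\gamma-\mathbb P_{\hat\theta})\phi+\mathbb Q(T\phi-T\phi_1)-\gamma(\phi-\phi_1)\ge\frac t4-3b-55\epsilon.$$

Hence $t\lesssim\epsilon$. □

**Proof of Theorem 2, lower bound.** Since $\mathsf{TV}(\mathbb P_{\epsilon e_1},\mathbb P_{-\epsilon e_1})\le\rho$, the two contamination neighborhoods intersect, and so $\mathcal B\ge\epsilon$. In view of this and Theorem 1, it remains to show $\mathcal B\gtrsim\epsilon\mu$ when

$$\mu^2:=\log(b/\epsilon)\ge C_2\qquad\text{and}\qquad b\le\mu,$$

where $C_2$ is large. These conditions imply $\mu^2\le2\ell$, $b=\lambda p$ and $\lambda b\le1$.

Take $\mathbb H=\mathbb P_{\mu\mathbf e}$ and $\eta=0$, so that $\pi^0=\pi^*$. With $\zeta$ as in Lemma 7(a),

$$\langle\mathbf e,\Gamma_{\mathbb Q}(0)\rangle=-\epsilon\mu/\bar b+\mathbf E_\pi\zeta. \tag{10}$$

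We control the last term by comparing $\pi$ with $\pi^*$ in two ways.

**Entropy.** Let $\chi^2=\chi^2(\mathbb Q\|\gamma)=\epsilon^2(e^{\mu^2}-1)\le\epsilon b$ and $\mathcal K'=\int\mathrm{KL}(\pi_x\|\pi^*_x)\,\mathbb Q(dx)$. Jensen's inequality gives $\gamma u-\gamma v=\lambda\mathbf E_{\pi^*}w\le0$. By Poincaré's inequality, Lemma 5 and $\gamma\le2\mathbb Q$,

$$\lambda\mathcal K'=\mathbb Qu-\gamma v\le(\mathbb Q-\gamma)u\le\chi\sqrt{\gamma\|\nabla u\|^2}\le\chi\sqrt{40\lambda\mathcal K'/b}.$$

Therefore

$$\mathrm{KL}(\pi\|\pi^*)\le\chi^2+\frac{40\chi^2}{\lambda b}\le\frac{41p\epsilon}b. \tag{11}$$

**Total variation.** Put $z=(1-e^w)_+\le\min\{1,|w|\}$. Then $\mathsf{TV}(\pi,\pi^*)\le\epsilon+\mathbf E_{\pi^*}z$. For $0\le j\le J=\lceil\log_2(1/\epsilon)\rceil$, let $h_j=2^j\epsilon/b$. Let $E_0=\{|u|\le h_0\}$ and $E_j=\{h_{j-1}<|u|\le h_j\}$ for $j\ge1$. Lemma 8 gives $\gamma(E_j)\lesssim\epsilon/(bh_j)$ and $M(h_J)\lesssim\epsilon$.

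Apply (7), with $\tau$ the clipping map onto $[-2h_j,2h_j]$:

$$\mathbf E_{\pi^*}\big[z\min\{\lambda|w|,h_j\};E_j\big]\le4\epsilon h_j.$$

Split according to which term attains the minimum. Where $\lambda|w|<h_j$, use $z\le|w|$ and Cauchy–Schwarz. This gives

$$\mathbf E_{\pi^*}[z;E_j]\le4\epsilon+\sqrt{4\epsilon h_j\gamma(E_j)/\lambda}\lesssim\epsilon/\sqrt{\lambda b}=\epsilon\sqrt p/b.$$

Summing over $j$,

$$\mathsf{TV}(\pi,\pi^*)\lesssim\epsilon\ell\sqrt p/b. \tag{12}$$

**Conclusion.** Clip $\zeta$ at $\pm C_3\mu^2/p$. The clipped variable has mean zero under $\pi^*$, so by (12) its mean under $\pi$ is $O(\epsilon\mu^2\ell/(b\sqrt p))$.

For the remainder, let $\xi=(p|\zeta|-C_3\mu^2)_+$. If $C_3$ is large, Lemma 7(a) gives $\log\mathbf E_{\pi^*}e^{c\xi}\lesssim e^{-\mu^2}=\epsilon/b$. Gibbs' inequality and (11) then give $\mathbf E_\pi\xi/p\lesssim\epsilon/b$. Substituting in (10),

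$$b\,\|\Gamma_{\mathbb Q}(0)\|\ge\epsilon\Big(c\mu-C\mu\sqrt{\ell^3/p}-C\Big)\gtrsim\epsilon\mu,$$

provided $C_0$ and $C_2$ are large. Lemma 2 completes the proof. □

## C Extensions

Both proofs use an explicit approximation of $S$. Define

$$G(t)=\min_{0\le r<1}\Big\{\sqrt{t^2+2p(1-r)}-\frac{\lambda p}2\log(1-r^2)\Big\}.$$

**Lemma 9.** *For all parameter values and all $\eta$, $\ |L_{\mathbb Q}(\eta)-(1-\epsilon)G(\|\eta\|)-\epsilon L_{\mathbb H}(\eta)|\le C$.*

*Proof.* By Lemma 3(b) and rotation invariance, it suffices to show $G(t)-C\le S(te_1)\le G(t)$. The upper bound follows from Jensen's inequality and the Gaussian coupling with correlation $r$.

For the lower bound, let $r=\mathbf E_{\pi^0}\langle X,Y\rangle/p$. Then $\mathbf E\|D\|^2=t^2+2p(1-r)$. The Gaussian maximum-entropy bound for $Y-rX$ shows that the mutual information is at least $-\frac p2\log(1-r^2)$. Negative values of $r$ do no better than $r=0$. So it remains to prove $\operatorname{Var}\|D\|\le C$.

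Write $D=(D_1,D_\perp)$. Then $\operatorname{Var}\|D\|\le\operatorname{Var}D_1+\operatorname{Var}\|D_\perp\|$, and $\operatorname{Var}D_1\le4$. By uniqueness and Lemma 4(a), $D_\perp$ is rotation invariant and log-concave. Lemma 6 gives $\operatorname{Var}\|D_\perp\|\lesssim\mathbf E\|D_\perp\|^2/p\le4$ for large $p$, and this bound is trivial for bounded $p$. □

We record some properties of $G$. Put $s=\sqrt{2p(1-r)}$ and $\Delta=\sqrt{t^2+s^2}$. The expression defining $G$ is jointly convex in $(t,s)$ and strictly convex in $s$, so $G$ is convex. The minimizing $r$ is interior and satisfies

$$\lambda\Delta=(1-r^2)/r,\qquad a:=G'(t)=t/\Delta. \tag{13}$$

Eliminating $\Delta$ gives (4), so $t(\cdot)$ is the inverse of $G'$. It also gives

$$s=\sqrt{2p(1-r)}=\frac{2\lambda p\,r}{(1+r)\sqrt{1-a^2}},\qquad t(a)=\frac{as}{\sqrt{1-a^2}}=\frac a{1-a^2}\cdot\frac{2\lambda p\,r}{1+r}. \tag{14}$$

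The first equation shows that $r(a)$ is unique and decreasing in $a$. Hence $t(a)/a$ increases and $t(a)(1-a^2)/a$ decreases. Considering $r\le1/2$ and $r>1/2$ separately gives

$$\tfrac23b\le s\le\frac{\sqrt2\,b}{\sqrt{1-a^2}}. \tag{15}$$

**Proof of Theorem 4.** Let $t_*=t(\rho)$ and $\Psi(t)=G(t)-\rho t$. By (15), $\frac23\rho b\le t_*\le C_\epsilon b$.

Since $t(a)(1-a^2)/a$ decreases, the slope $a=G'(t)$ satisfies $\frac a{1-a^2}\ge\frac t{t_*}\cdot\frac\rho{1-\rho^2}$ for $t\ge t_*$, and the reverse inequality for $t\le t_*$. Integrating,

$$\Psi(t)-\Psi(t_*)\ge c_\epsilon\min\big\{|t-t_*|,\ |t-t_*|^2/t_*\big\}.$$

So $\Psi(t)\le\Psi(t_*)+C$ implies $|t-t_*|\le C_\epsilon(1+\sqrt b)$.

Let $\hat\theta$ be a minimizer and $t=\|\hat\theta\|$. If $t>t_*$, compare $\hat\theta$ with $t_*\hat\theta/t$. Lemma 9 and the Lipschitz property of $L_{\mathbb H}$ give $\Psi(t)\le\Psi(t_*)+C$. This proves the upper bound on $\mathcal B$.

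For the lower bound, take $\mathbb H=\delta_{Re_1}$, so that $L_{\mathbb H}(\eta)=\mathbf E\|Re_1-\eta-Z\|$. Then

$$L_{\mathbb H}(\eta)-L_{\mathbb H}(0)\ge-\|\eta\|,\qquad \lim_{R\to\infty}\big[L_{\mathbb H}(t'e_1)-L_{\mathbb H}(0)\big]=-t'\quad\text{for each }t'. \tag{16}$$

For large $R$, comparing $\hat\theta$ with $t_*e_1$ again gives $\Psi(t)\le\Psi(t_*)+C$.

Finally, $r\to1$ when $\lambda\sqrt p\to0$, and $r\to0$ when $\lambda\sqrt p\to\infty$. The two limits follow from (14). □

**Proof of Theorem 5.** Regard $\Delta$ as a function of $t$ and $\lambda$. Since $(1-r^2)/r=\frac{s^2}{2p}\cdot\frac{1+r}r$ and the last factor increases with $s$, differentiating (13) gives

$$d\log\Delta+d\log\lambda=\vartheta\,d\log s\quad\text{with }\vartheta\ge2.$$

Also, $d\log\Delta=a^2\,d\log t+(1-a^2)\,d\log s$. Eliminating $d\log s$ yields

$$0\le\partial_t\Delta\le2a,\qquad 0\le\frac{\partial\log\Delta}{\partial\log\lambda}\le1. \tag{17}$$

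As a function of $\nu=1/\lambda$, the quantity $\nu L_{\mathbb Q}$ is concave with supergradient $V_{\mathbb Q}$. Likewise, $\partial_\nu(\nu G)=\Delta$. For a point mass $\mathbb H$, the function $L_{\mathbb H}$ does not depend on $\lambda$.

Bound $V_{\mathbb Q}$ by the difference quotients of $\nu L_{\mathbb Q}$ between $\nu$ and $(1\pm\delta)\nu$, where $\delta=1/(2+\sqrt\Delta)$. Lemma 9 and (17) give

$$\big|V_{\mathbb Q}(\eta)-(1-\epsilon)\Delta(\|\eta\|)-\epsilon L_{\mathbb H}(\eta)\big|\lesssim\delta\Delta+1/\delta\lesssim1+\sqrt\Delta.$$

Let $t_1=t(3\rho/8)$ and $t_2=t(7\rho/16)$. By (15), $t_1\ge\epsilon b/4$, and since $t(a)/a$ increases, $t_2-t_1\ge t_1/6$. On $[0,t_2]$ we have $\Delta\lesssim b$ and $(1-\epsilon)\partial_t\Delta\le7\epsilon/8$. By (16), for large $R$ and all $\|\eta\|\le t_1$,

$$V_{\mathbb Q}(\eta)-V_{\mathbb Q}(t_2e_1)\ge\frac\epsilon8(t_2-t_1)-C(1+\sqrt b)\ge\frac{\epsilon^2b}{192}-C(1+\sqrt b).$$

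This is positive once $b$ exceeds a sufficiently large multiple of $\epsilon^{-4}$. □
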